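# Identifiability of Graphon Processes Without Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Chayes, Cohn, and Holden proved that an integrable graphon is determined up to equivalence by its graphon process, and Borgs, Chayes, Cohn, and Lovász extended this to locally finite graphexes. We study the same question for an arbitrary symmetric measurable kernel $W\colon S\times S\to[0,1]$ over a $\sigma$-finite Borel space. We prove that two kernels generate the same process, up to relabeling and permanently isolated vertices, if and only if they have the same *nested densities*, a generalization of subgraph densities. The process determines $W$ on a canonical subset of $S$, its *visible part*, and is unaffected if the measure on the rest of $S$ is multiplied by infinity. It follows that a twin-free kernel is identifiable if and only if almost every point is visible. Every kernel whose rows lie in $L^p$ for some finite $p$ is identifiable. When $0<W<1$ almost everywhere, an explicit integral test gives a dichotomy: either $W$ is identifiable, or it generates the same process as the constant $1/2$ on $\mathbb R_+$.

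## 1. Introduction

Graphons are both limit objects for graphs and nonparametric models of random graphs. In the second role, a basic question is how much the random graph reveals about the graphon. Over a probability space it reveals everything except the parametrization of the feature space (Diaconis and Janson, 2008; Borgs, Chayes, and Lovász, 2010).

Building on Caron and Fox (2017), Veitch and Roy (2015) and Borgs, Chayes, Cohn, and Holden (2018) extended the model to a $\sigma$-finite space $(S,\mu)$. Vertices arrive according to a Poisson process on $\mathbb R_+\times S$, whose coordinates are a birth time and a feature. Vertices with features $x$ and $y$ are joined with probability $W(x,y)$. The resulting growing graph is a *graphon process*.

Borgs, Chayes, Cohn, and Holden (2018, Theorem 27) proved that two integrable graphons generate the same process exactly when their cut distance is zero. Janson (2016) gave further descriptions of this equivalence. The most general identifiability theorem we know is that of Borgs, Chayes, Cohn, and Lovász (2018, Theorem 2.5). It allows additional stars and isolated edges, and it replaces integrability by *local finiteness*, meaning that the graph has finitely many edges at each time.

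Many natural kernels are not locally finite. Examples include every nonzero translation-invariant kernel on $\mathbb R^d$, and hence the usual random geometric graphs and random connection models. In this paper we remove the finiteness assumption altogether, and we allow infinite degrees.

In this generality identifiability can fail. For instance, the processes generated by the constants $1/2$ and $1/3$ on $\mathbb R_+$ can be coupled to have the same vertices, born at the same times, with the same edges. The reason is that infinitely many vertices are born in every time interval, so there is no canonical order in which to average over them. On the other hand, a single vertex of finite degree singles out a set over which we can average, namely its neighborhood. Averages over such sets may single out further sets, and so on.

We prove that this procedure extracts all the information in the process. The numbers it produces form a complete invariant (Theorem 4). The kernel is determined on the part of $S$ that the procedure reaches, and the measure on the remainder is not (Theorem 7). This gives a necessary and sufficient condition for identifiability for twin-free kernels, and an explicit one for kernels with $0<W<1$ (Theorem 9). For example, the Caron–Fox kernel $1-e^{-f(x)f(y)}$, with $f$ positive and bounded on $\mathbb R_+$, is covered by the earlier theorems only when $f\in L^1$. We show that it is identifiable if and only if $f\in L^p$ for some $p<\infty$.

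Section 2 contains the definitions and statements, and the proofs are in the appendices. In Appendix A we recover the invariants from the graph. In Appendix B, the main step, we show that they control every event built by quantifying over vertices. In Appendix C we turn this into a coupling, and in Appendix D we prove the results on identifiability.

**Remark 1.** Several ingredients come from earlier work. Nested densities are a $\sigma$-finite, infinitary version of the formulas of probability logic (Keisler, 1985), whose use for exchangeable arrays goes back to Hoover (1979). Tsirelson (2006) showed that an unordered infinite sample forgets its density. This is the analogue without edges of our negative results, and our use of the duality theorem of Kellerer (1984) follows his. Collapse phenomena for countable graphs *without* birth times go back to Erdős and Rényi (1963); see Bonato and Janssen (2011) for geometric graphs. We also adapt the Fock space isometry of Last and Penrose (2011).

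## 2. Definitions and Main Results

### 2.1 Kernels and Graphon Processes

**Definition 2.** A *kernel* $\mathcal W=(W,S,\mu)$ consists of a $\sigma$-finite Borel measure space with $\mu(S)>0$ and a symmetric measurable function $W\colon S^2\to[0,1]$ such that
$$D_W(x):=\int W(x,y)\,d\mu(y)\in(0,\infty]\quad\text{for a.e. }x.$$
Two kernels are *equivalent* if there is a measure $\pi$ on $S_1\times S_2$ with marginals $\mu_1,\mu_2$ such that
$$W_1(x_1,y_1)=W_2(x_2,y_2)\quad\text{for }(\pi\times\pi)\text{-a.e. }\big((x_1,x_2),(y_1,y_2)\big).\tag{1}$$

The condition $D_W>0$ is only a normalization. Restricting to $\{D_W>0\}$ deletes the vertices that stay isolated forever. For integrable kernels, equivalence is the same as having cut distance zero (Borgs, Chayes, Cohn, and Holden, 2018, Proposition 8).

Let $G$ be the graph whose vertices $v=(t_v,x_v)$ form a Poisson process on $\mathbb R_+\times S$ with intensity $dt\times\mu$, and in which distinct $u,v$ are adjacent independently with probability $W(x_u,x_v)$. Let $\widetilde G_t$ be the subgraph induced on $\{v:t_v\le t\}$, and let $G_t$ be $\widetilde G_t$ without its isolated vertices. A vertex enters $(G_t)$ at its *appearance time*
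$$\tau_v=\max\big(t_v,\ \inf\{t_u:u\sim v\}\big).$$

Two graph processes are *equal up to relabeling* if a single bijection of the vertices identifies them at all times. They are *equal in law up to relabeling* if this holds almost surely under some coupling. These are the definitions of Borgs, Chayes, Cohn, and Holden (2018). The event in question is analytic, and hence universally measurable.

### 2.2 Nested Densities

A *$k$-sample* $a$ consists of features $x_1,\dots,x_k\in S$ and a simple graph on $[k]=\{1,\dots,k\}$. An *extension* of $a$ is a pair $z=(y,\sigma)\in S\times\{0,1\}^k$, giving the feature of a new vertex and its adjacencies to the old ones. We write $az$ for the resulting $(k+1)$-sample. Extensions carry the measure
$$m_a(dy,\sigma)=\prod_{i:\sigma_i=1}W(x_i,y)\prod_{i:\sigma_i=0}\big(1-W(x_i,y)\big)\,\mu(dy).$$
Iterating gives a measure $m_a^j$ on extensions $\bar z$ by $j$ vertices, which also record the edges among the new vertices. "Almost every $k$-sample" refers to $m_\emptyset^k$.

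**Definition 3.** A *nested density of order $k$* is an expression that defines, for every kernel, a function from $k$-samples to $[0,\infty]$. Nested densities form the smallest class closed under the following rules.

1. Constants, and the indicators $e_{ij}$ of edges $ij$ with $i,j\le k$, have order $k$.
2. A Borel function of countably many expressions of order $k$ has order $k$.
3. An expression of order $j$, evaluated on $j$ specified distinct vertices of a $k$-sample, has order $k$.
4. If $f$ has order $k+1$, then $(\int f)(a):=\int f(az)\,m_a(dz)$ has order $k$.

A nested density $f$ of order zero assigns a number $f(\mathcal W)\in[0,\infty]$ to each kernel. Examples are the subgraph densities $\int\prod_{ij\in E(F)}W(x_i,x_j)\,d\mu^{V(F)}$ and the quantities $\mu\{D_W\in B\}$ for Borel sets $B$.

**Theorem 4.** *For any two kernels $\mathcal W_1$ and $\mathcal W_2$, the following are equivalent.*

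*(i) $f(\mathcal W_1)=f(\mathcal W_2)$ for every nested density $f$ of order zero.*

*(ii) $(\widetilde G^1_t)_{t\ge0}$ and $(\widetilde G^2_t)_{t\ge0}$ are equal in law up to relabeling.*

*(iii) $(G^1_t)_{t\ge0}$ and $(G^2_t)_{t\ge0}$ are equal in law up to relabeling.*

*(iv) Under some coupling, $(G^1_t)_{t\ge0}$ and $(G^2_t)_{t\ge0}$ are equal up to relabeling with positive probability.*

When these conditions hold we say that the kernels *generate the same process*. The theorem is proved in Appendices A–C. The difficult implication is from (i) to (ii). The kernels need not be equivalent, so the coupling cannot come from matching features. Instead we show by induction that the two processes give the same probability to every event invariant under relabeling.

**Example 5.** For a countably infinite set $C\subset(1,2)$, let $\mathcal W_C$ be a disjoint union of cliques, one of measure $c$ for each $c\in C$. Since $\mu\{D_W=c\}=c\,\mathbf 1_{c\in C}$, the process determines $C$. However, all subgraph densities are infinite, so they do not determine $C$.

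The cut distance does not help either. Any two countable dense subsets of $(1,2)$ can be enumerated so that $\sum_n|c_n^2-c_n'^2|$ is arbitrarily small. This sum is the $L^1$ distance between the kernels when the $n$th clique is an interval starting at $2n$.

Finally, no countable family of nested densities suffices in Theorem 4. If $C$ consists of independent uniform points, then each $f(\mathcal W_C)$ is almost surely constant by the Hewitt–Savage law.

### 2.3 The Visible Part and Identifiability

Equivalent kernels generate the same process, as one sees by sampling a Poisson process with intensity $dt\times\pi$. We call $\mathcal W$ *identifiable* if every kernel that generates the same process is equivalent to $\mathcal W$.

**Definition 6.** An *anchor* is a nested density of the form
$$\mathbf 1\{f(az)>\varepsilon\}\cdot\mathbf 1\{(\textstyle\int f)(a)<\infty\},$$
where $f$ has order $k+1$ for some $k\ge0$, and $\varepsilon>0$. The anchor *sees* $y\in S$ if, for a set of $k$-samples $a$ of positive measure, it equals $1$ with positive probability when a vertex with feature $y$ is joined at random to $a$. The *visible part* $S^{\rm vis}$ is the essential union of the sets seen by anchors. The kernel is *fully visible* if $\mu(S\setminus S^{\rm vis})=0$.

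Thus an anchor uses finitely many reference vertices to select a set of vertices that arrive at a finite rate.

Let $\mathcal W^\sharp$ be the pullback of $W$ to the disjoint union
$$S^\sharp=S^{\rm vis}\sqcup\big((S\setminus S^{\rm vis})\times\mathbb R_+\big),$$
with measure $\mu$ on the first part and the product of $\mu$ with Lebesgue measure on the second. We call $\mathcal W$ *twin-free* if, outside a null set, distinct points $x$ have rows $W(x,\cdot)$ that are not a.e. equal.

**Theorem 7.**

*(i) If $\mathcal W_1$ and $\mathcal W_2$ generate the same process, then the restrictions of $\mu_1$ and $\mu_2$ to the visible parts have a coupling $\pi$ satisfying (1). If one of the two kernels is fully visible, so is the other. In particular, fully visible kernels are identifiable.*

*(ii) Every kernel $\mathcal W$ generates the same process as $\mathcal W^\sharp$.*

*(iii) A twin-free kernel is identifiable if and only if it is fully visible.*

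The proof is in Appendix D. Some assumption is needed in (iii), since the constant $1$ on $\mathbb R_+$ is identifiable and has no visible points.

**Corollary 8.** *Suppose that for a.e. $x$ there is a $p=p(x)<\infty$ with $W(x,\cdot)\in L^p(\mu)$. Then $\mathcal W$ is identifiable.*

The case $p=1$ already contains all integrable kernels, and every kernel $\varphi(x-y)$ on $\mathbb R^d$ with $\varphi\in L^1$. No assumption is made on the competing kernel.

For kernels that avoid the values $0$ and $1$, the classification is explicit.

**Theorem 9.** *Suppose $0<W<1$ a.e. Then $\mathcal W$ is identifiable if and only if there are integers $0\le j\le k$ such that*
$$\int\prod_{i=1}^jW(x_i,y)\prod_{i=j+1}^k\big(1-W(x_i,y)\big)\,d\mu(y)<\infty\tag{2}$$
*for a set of $(x_1,\dots,x_k)$ of positive measure. Otherwise $\mathcal W$ generates the same process as the constant $1/2$ on $\mathbb R_+$.*

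**Example 10.** Let $W(x,y)=1-e^{-f(x)f(y)}$ on $\mathbb R_+$, with $f$ positive and bounded. Then $1-W$ is bounded away from zero, and $W$ is comparable to $f(x)f(y)$. Hence (2) says that $\int f^j<\infty$. The choice $f(x)=(1+x)^{-\alpha}$ is identifiable for every $\alpha>0$, although it is locally finite only for $\alpha>1$. The choice $f(x)=1/\log(e+x)$ generates the same process as a constant.

### 2.4 Stars and Isolated Edges

A *graphex* adds to $W$ a measurable function $s\colon S\to[0,\infty)$ and a number $I\ge0$. Each Poisson vertex $v$ receives leaves whose birth times form a Poisson process of rate $s(x_v)$. Isolated edges are added according to a Poisson process of rate $I$ on $\mathbb R_+^2$. We do not assume local finiteness.

For graphexes we normalize by $D_W+s>0$, and we add $s(x_i)$ and $I$ to the first rule of Definition 3. Equivalence also requires that $I_1=I_2$ and that $s_1=s_2$ holds $\pi$-a.e.

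**Proposition 11.** *With these conventions, Theorem 4 and Theorem 7(i) hold for graphexes. Every graphex with $D_W<\infty$ a.e. and $\min(s,1)\in L^1$ is identifiable.*

Locally finite graphexes satisfy both conditions (Borgs, Chayes, Cohn, and Lovász, 2018, Definition 2.1 and Proposition 2.4). Thus the proposition contains their identifiability theorem in its form for Borel spaces.

## Appendix A. Recovering Nested Densities from the Graph

From now on, samples and extensions may also carry birth times, in which case $m_a$ includes a factor $dt$. Nested densities ignore these times.

Given a $k$-sample $a$, let $\mathbb P_a$ be the law of $G$ with the vertices of $a$ inserted as ordered *roots*. The edges among the roots are those of $a$, and all other edges are drawn as usual. The non-root vertices, regarded as extensions of $a$, form a Poisson process with intensity $m_a$. The multivariate Mecke equation (Last and Penrose, 2018, Theorem 4.4), averaged over the edges, gives
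$$\mathbb E_a\sum_{\bar v}\Psi(G,\bar v)=\int\mathbb E_{a\bar z}\Psi\;m_a^j(d\bar z)\qquad(\Psi\ge0).\tag{3}$$
The sum runs over $j$-tuples of distinct non-root vertices, which become additional roots. In particular, a property that holds $\mathbb P_a$-a.s. for a.e. $a$ holds almost surely for all tuples of distinct vertices of $G$ at once.

For a nested density $f$, define $f^G$ on tuples of distinct vertices by the rules of Definition 3, with integration replaced by
$$\limsup_{n\to\infty}\frac1n\sum_{v\notin\bar u,\ \tau_v\le n}f^G(\bar u,v).$$
This uses only the edges and the appearance times. Let $a(\bar u)$ denote the sample spanned by $\bar u$.

**Lemma 12.** *For each nested density $f$, almost surely $f^G(\bar u)=f(a(\bar u))$ for all $\bar u$.*

**Proof.** We use induction on $f$, and only integration requires an argument. Under $\mathbb P_a$, the sums of $f(av)$ over non-roots born in successive unit intervals are i.i.d., with mean $(\int f)(a)\in[0,\infty]$. By the strong law and (3), almost surely, for all $\bar u$,
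$$\frac1n\sum_{v\notin\bar u,\ t_v\le n}f(a(\bar u,v))\longrightarrow(\textstyle\int f)(a(\bar u)).$$
Since $\tau_v\ge t_v$, this gives the upper bound.

The same convergence holds for the truncations $\min(f,r)\mathbf 1\{x_v\in K_r\}$, where the sets $K_r\uparrow S$ have finite measure. For the lower bound it therefore suffices to show that almost surely
$$\#\{v:x_v\in K_r,\ t_v\le n<\tau_v\}=o(n).\tag{4}$$
Fix $T\in\mathbb N$. For $n\ge T$, a vertex counted in (4) has no neighbor born by time $T$. Condition on the vertices born by time $T$. The later vertices with feature in $K_r$ and no such neighbor then arrive as a Poisson process of rate
$$R_T=\int_{K_r}\prod_{u:\,t_u\le T}\big(1-W(x,x_u)\big)\,d\mu(x).$$
Since $\mathbb ER_T=\int_{K_r}e^{-TD_W}\,d\mu\to0$, we have $\inf_TR_T=0$ almost surely. This proves (4). ∎

## Appendix B. Quantifying over Vertices

Fix two kernels. In this appendix a sample belongs to either one of them, so the space of $k$-samples is a disjoint union. In particular, there are two $0$-samples.

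Call a measurable function of $k$-samples *definable* if, for a.e. choice of the birth times, it agrees a.e. with a Borel function of one nested density, the same for both kernels. A set is definable if its indicator is.

Definable functions are closed under the rules of Definition 3. The only new point is integration over a birth time. To handle it, let $\mathcal A$ be the $\sigma$-algebra on samples without times that is generated by the nested densities and the null sets. Definability means that almost every section with fixed times is $\mathcal A$-measurable. An integral of such sections is again $\mathcal A$-measurable: after truncation, Fubini's theorem shows that it equals its conditional expectation given $\mathcal A$ under an equivalent probability measure.

Essential suprema and infima over extensions also preserve definability, because $\operatorname{ess\,sup}f>q$ if and only if $\int\mathbf 1\{f>q\}>0$.

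A *window* is a definable set $\Lambda'$ of $(k+1)$-samples whose sections $\Lambda'(a)=\{z:az\in\Lambda'\}$ all have finite $m_a$-measure. Finite unions of windows are windows. By exhaustion, for each $k$ we can fix windows $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ whose union $\Lambda$ contains every window up to a null set. We will use the following consequence.

> $(\ast)$ Suppose $f\ge0$ is definable, and $m_a\{z:f(az)>\varepsilon\}<\infty$ for all $\varepsilon>0$ and a.e. $a$. Then $f=0$ a.e. outside $\Lambda$.

**Definition 13.** A *$k$-functional* $\Phi$ is a bounded measurable function of a graph with features, birth times, and $k$ ordered roots, which does not depend on the enumeration of the non-root vertices. It is *tame* if the function $a\bar z\mapsto\mathbb E_{a\bar z}\Phi$ is definable for extensions $\bar z$ of every length $j\ge0$. Here $\Phi$ treats the additional roots as ordinary vertices.

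Bounded definable functions of the roots are tame. Tameness is preserved by linear combinations and by permuting the roots. It is also preserved by adding roots that are either treated as ordinary vertices or deleted before evaluation. By (3), a set that is $\mathbb P_a$-null for a.e. $a$ is $\mathbb P_{a\bar z}$-null for a.e. $a\bar z$. Hence bounded almost sure limits preserve tameness as well.

We write $G-z$ for $G$ with the root $z$ deleted. Under $\mathbb P_{az}$ it has law $\mathbb P_a$.

**Lemma 14.**

*(i) A bounded Borel function of countably many tame $k$-functionals is tame.*

*(ii) If $\Phi$ is a tame $k$-functional, then for a.e. $az\notin\Lambda$ we have $\Phi(G)=\Phi(G-z)$ almost surely under $\mathbb P_{az}$.*

**Proof.** We first prove a version with random edges of the isometry of Last and Penrose (2011). Fix a $k$-functional $\Phi$, a sample $a$, and a set $K$ of extensions with $c=m_a(K)<\infty$. Write
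$$\int F(A)\,dA=\sum_{j\ge0}\frac1{j!}\int_{K^j}F(\bar z)\,m_a^j(d\bar z),$$
where $K^j$ denotes the extensions by $j$ vertices that all lie in $K$. In iterated integrals we also integrate over the edges between the different groups of new vertices. Then $\int dA=e^c$, and
$$\iint F(A,B)\,dB\,dA=\int\sum_{A\subseteq C}F(A,C\setminus A)\,dC.\tag{5}$$

Let $\Phi_K(A)$ be the conditional expectation of $\Phi$ under $\mathbb P_a$, given that the non-root vertices in $K$ span the extension $A$. Put
$$h(A)=\mathbb E_{aA}\Phi,\qquad g(C)=\sum_{A\subseteq C}(-1)^{|C\setminus A|}h(A).$$
For $A$ in $K$ we have $h(A)=e^{-c}\int\Phi_K(A\cup C)\,dC$. The sum $\sum_{B\subseteq C}(-1)^{|B|}$ vanishes unless $C=\emptyset$, so (5) gives
$$\Phi_K(A)=e^c\int(-1)^{|B|}h(A\cup B)\,dB.\tag{6}$$
Now expand $g(C)^2$ as a sum over pairs of subsets of $C$. Each pair splits $C$ into four parts. Applying (5) to these parts, and then using (6), we get
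$$\int g(C)^2\,dC=e^c\int\Big(\int(-1)^{|B|}h(A\cup B)\,dB\Big)^2dA=e^{-c}\int\Phi_K(A)^2\,dA.$$
All series converge absolutely because $\Phi$ is bounded. Thus
$$\mathbb E_a\Phi_K^2=\sum_{j\ge0}\frac1{j!}\int_{K^j}g^2\,dm_a^j.\tag{7}$$
By martingale convergence and monotone convergence, (7) holds for every measurable $K$. When $K$ is the set of all extensions, $\Phi_K=\Phi$.

Now let $\Phi$ be tame, so that $h$ and $g$ are definable. For $j\ge1$, the function $az\mapsto\int g^2\,dm_{az}^{j-1}$ is definable, and it is integrable in $z$ by (7). By $(\ast)$ it vanishes a.e. outside $\Lambda$. Since $g$ is symmetric in the new vertices, (7) gives $\mathbb E_a\Phi^2=\mathbb E_a\Phi_{\Lambda(a)}^2$. Hence, for a.e. $a$,
$$\Phi=\lim_{n\to\infty}\Phi_{\Lambda_n(a)}\qquad\mathbb P_a\text{-a.s.}\tag{8}$$
For a.e. $az$, identity (8) holds $\mathbb P_{az}$-a.s. for both $G$ and $G-z$. Its right side ignores $z$ when $az\notin\Lambda$. This proves (ii).

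Call a functional *$n$-local* if it has the form $\varphi(aA)$, where $A$ is spanned by the non-root vertices in $\Lambda_n(a)$, and $\varphi$ is bounded and definable for each size of $A$. Such a functional is tame. Indeed, with $K=\Lambda_n(a)$, its mean under $\mathbb P_{a\bar z}$ is
$$e^{-c}\int\varphi\big(a(A_0\cup C)\big)\,dC,$$
where $A_0$ is the part of $\bar z$ in $K$.

By (6), the approximants in (8) are $n$-local. Products of $n$-local functionals are $n$-local, so (8) shows that products of tame functionals are tame. Now (i) follows from the functional monotone class theorem. ∎

The next lemma applies to all functionals, tame or not.

**Lemma 15.** *For every $k$-functional $\Phi$, every $a$, and every $\varepsilon>0$,*
$$m_a\big\{z:\mathbb E_{az}|\Phi(G)-\Phi(G-z)|>\varepsilon\big\}<\infty.$$

**Proof.** Choose $K$ of finite measure such that $\Delta=|\Phi-\Phi_K|$ has norm less than $\varepsilon/3$ in $L^2(\mathbb P_a)$. If the set in question had infinite measure, it would contain a set $K'$ disjoint from $K$ with $1\le m_a(K')<\infty$. For $z\in K'$,
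$$|\Phi(G)-\Phi(G-z)|\le\Delta(G)+\Delta(G-z).$$
Let $Y$ be the Poisson number of non-root vertices in $K'$. Then $\|Y\|_2\le\sqrt2\,m_a(K')$. Averaging over $K'$ and using (3) gives
$$\varepsilon\le\frac{\mathbb E_a[\Delta Y]}{m_a(K')}+\mathbb E_a\Delta\le(\sqrt2+1)\frac\varepsilon3,$$
a contradiction. ∎

**Proposition 16.** *Let $\Psi$ be a tame $(k+1)$-functional with values in $\{0,1\}$. In a graph with $k$ roots, call a non-root vertex $v$ a witness if $\Psi(G,v)=1$. Then the indicator of the event $N$ that there is no witness is tame.*

**Proof.** By Lemma 14(i), we may treat witnesses inside and outside $\Lambda$ separately. Step 1 deals with the first kind. Steps 2 and 3 deal with the second.

*Step 1: witnesses in $\Lambda$.* Let $Y_{n,r}$ be the number of witnesses in $\Lambda_n(a)$ if that set contains at most $r$ non-root vertices, and let $Y_{n,r}=0$ otherwise. This functional is bounded and has the form $\sum_v\Psi'(G,v)$ with $\Psi'$ tame. Under $\mathbb P_{a\bar z}$, the terms with $v\in\bar z$ have definable means. By (3), the remaining terms have total mean $\int\mathbb E_{a\bar zz}\Psi'\,m_{a\bar z}(dz)$, which is definable. Thus $Y_{n,r}$ is tame, and so is the indicator that every $Y_{n,r}$ vanishes.

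*Step 2: the intensity of new witnesses.* For a graph $G$ with roots $a$, let $p_z(G)$ be the probability that $z$ is a witness when it is inserted with fresh random edges to the non-root vertices. Let
$$J(G)=\int p_z(G)\,m_a(dz),\qquad F=\{J=0\}.$$
We show that $\mathbf 1_F$ is tame, for any $\Psi$ as in the statement.

Edges drawn for different inserted vertices are conditionally independent. Therefore
$$\mathbb E_a[p_{z_1}\cdots p_{z_j}]=\mathbb E_{a\bar z}[\Psi_1\cdots\Psi_j],\tag{9}$$
where $\Psi_i$ is $\Psi$ evaluated after deleting all new roots except $z_i$. By Lemma 14(i), this is a definable function of $a\bar z$.

For fixed $a$, the map $z\mapsto p_z$ is a Borel map into the separable space $L^1(\mathbb P_a)$. Let $R$ be the support of the image of $m_a$. Then $p_z\in R$ for a.e. $z$, and $F$ is, up to null sets, the largest event on which every $r\in R$ vanishes.

Consequently $\prod_{i\le j}(1-r_i)\ge\mathbf 1_F$ whenever $r_1,\dots,r_j\in R$. These products decrease to $\mathbf 1_F$ if $(r_i)$ lists a countable dense subset of $R$ with each element repeated infinitely often. By continuity of the expected product on $R^j$,
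$$\mathbb P_a(F)=\inf_j\ \operatorname*{ess\,inf}_{\bar z}\ \mathbb E_a\prod_{i\le j}(1-p_{z_i}).$$
This is definable by (9).

The quantity $J$ does not change if further vertices are declared roots while $\Psi$ continues to treat them as ordinary vertices. Applying the last conclusion with these additional roots shows that $\mathbb P_{a\bar z}(F)$ is definable. Hence $\mathbf 1_F$ is tame.

*Step 3: witnesses outside $\Lambda$.* Assume that $\Psi=0$ whenever $az\in\Lambda$. We finish the proof by showing that $N=F$ almost surely under $\mathbb P_a$, for a.e. $a$.

By (3), and by Lemma 14(ii) applied to $\mathbf 1_F$,
$$\mathbb E_a\Big[\mathbf 1_F\sum_v\Psi(G,v)\Big]=\int\mathbb E_{az}\big[\mathbf 1_F(G-z)\Psi\big]\,m_a(dz)=\mathbb E_a[\mathbf 1_FJ]=0.$$
Thus $F\subseteq N$ almost surely.

For the reverse inclusion, fix $a$. For a random variable $\Phi$ with values in $[0,1]$, define
$$\rho(\Phi)=\inf\big\{\varepsilon>0:\ m_a\{z:\mathbb E_a[\Phi p_z]>\varepsilon\}<\infty\big\}.$$
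The function $\rho$ is convex and $1$-Lipschitz in $L^1(\mathbb P_a)$. Since $p_z\ge0$, it also satisfies $\rho(\max(\Phi,\Phi'))\le\rho(\Phi)+\rho(\Phi')$. The set $\{\rho=0\}$ is therefore closed in $L^1$ and closed under finite maxima, so it has a largest element $\Phi_0$.

If the inserted vertex $z$ is a witness, then $G\notin N$. Hence
$$\mathbb E_a[\mathbf 1_Np_z]=\mathbb E_{az}[\mathbf 1_N(G-z)\Psi]\le\mathbb E_{az}|\mathbf 1_N(G)-\mathbf 1_N(G-z)|.$$
Lemma 15 now gives $\rho(\mathbf 1_N)=0$, so $\mathbf 1_N\le\Phi_0$.

We claim that there is a definable function $d$ such that $d(az)=\mathbb E_a[\Phi_0p_z]$ for each $a$ and a.e. $z$. Granting this, $(\ast)$ applies to $d$ because $\rho(\Phi_0)=0$. So $d=0$ a.e. outside $\Lambda$. On $\Lambda$ we have $p_z=0$. Integrating over $z$ gives
$$\mathbb E_a[\mathbf 1_NJ]\le\mathbb E_a[\Phi_0J]=0,$$
and hence $N\subseteq F$ almost surely.

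It remains to prove the claim. Put
$$d_n(a,z)=\sup\{\mathbb E_a[\Phi p_z]:0\le\Phi\le1,\ \rho(\Phi)<1/n\}.$$
The sets $\{\rho\le1/n\}$ are convex, closed, and bounded in $L^2(\mathbb P_a)$, and hence weakly compact. They decrease to $\{\rho=0\}$. It follows that $d_n(a,z)\downarrow\mathbb E_a[\Phi_0p_z]$, so it suffices to find a definable formula for $d_n$.

For $\theta\colon\{0,1\}^j\to\mathbb Q\cap[0,1]$, set
$$Q_\theta(r_1,\dots,r_j)=\sum_{\omega\in\{0,1\}^j}\theta(\omega)\prod_{i:\omega_i=1}r_i\prod_{i:\omega_i=0}(1-r_i).$$
The random variables $Q_\theta(r_1,\dots,r_j)$ with $r_i\in R$ are $L^1$-dense among the $\sigma(R)$-measurable variables with values in $[0,1]$. Indeed, continuous functions of finitely many elements of $R$ are dense. Such a function is a uniform limit of Bernstein polynomials with rational coefficients in $[0,1]$, and these are of the form $Q_\theta$ with repeated arguments.

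Fix $z$ with $p_z\in R$. Replacing $\Phi$ by its conditional expectation given $\sigma(R)$ changes neither $\mathbb E_a[\Phi p_z]$ nor $\rho(\Phi)$. Since the constraint $\rho<1/n$ is open, $d_n(a,z)$ is the supremum over $j$, $\theta$, and $\bar r\in R^j$ of
$$\mathbb E_a[Q_\theta(\bar r)\,p_z]\cdot\mathbf 1\{\rho(Q_\theta(\bar r))<1/n\}.$$
This function of $\bar r$ is lower semicontinuous. Its supremum over $R^j$ therefore equals its essential supremum over $\bar z$, with $\bar r=(p_{z_1},\dots,p_{z_j})$.

After this substitution, the first factor is a linear combination of moments of the form (9), and so is definable. The second factor is obtained from the first by thresholding at rational levels, integrating over $z$, and taking a countable infimum. It is therefore definable too. This proves the claim and the proposition. ∎

## Appendix C. Construction of the Coupling

We use two published theorems.

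- **Kellerer's theorem** (Kellerer, 1984, Corollary 2.18 and Proposition 3.3; see also Tsirelson, 2006, Theorem 3.4). Let $P_1,P_2$ be finite measures of equal mass on a standard Borel space $X$, and let $E\subseteq X^2$ be Borel. Then the supremum of $\pi(E)$ over couplings $\pi$ equals the infimum of $P_1(A)+P_2(B)$ over Borel sets with $E\subseteq(A\times X)\cup(X\times B)$.
- **The Lopez-Escobar theorem** (Kechris, 1995, Theorem 16.8). In a countable relational language, every isomorphism-invariant Borel set of structures on $\mathbb N$ is defined by a sentence built from atomic formulas by negation, countable disjunction, and existential quantification. Each subformula has finitely many free variables.

The following consequence of Kellerer's theorem uses the exhaustion argument of Tsirelson (2006, Lemma 3.6). We claim no novelty for it.

**Lemma 17.** *Let $E$ be a Borel equivalence relation on a standard Borel space $X$. If two probability measures agree on all $E$-invariant Borel sets, then they have a coupling concentrated on $E$.*

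**Proof.** Let $P_1,P_2$ be measures of mass $c$ that agree on invariant Borel sets. Suppose that $E\subseteq(A\times X)\cup(X\times B)$. Then the saturations of $A^c$ and $B^c$ are disjoint analytic sets.

They can be separated by an invariant Borel set. To see this, use Lusin's separation theorem to enclose the first in a Borel set disjoint from the second. Saturate that set, separate again, and continue. The union $C$ of the resulting Borel sets is invariant, contains $A^c$, and misses $B^c$. Hence
$$P_1(A)+P_2(B)\ge P_1(C^c)+P_2(C)=c.$$

By Kellerer's theorem, some coupling gives mass at least $c/2$ to $E$. Restrict it to $E$, and subtract the marginals of the restriction from $P_1$ and $P_2$. The remainders have mass at most $c/2$ and still agree on invariant Borel sets. Iterating this step and summing the restrictions gives the required coupling. ∎

**Proof of Theorem 4.** Clearly (ii) implies (iii), and (iii) implies (iv). If $f$ has order zero, then $f^G$ is unchanged by a relabeling of $(G_t)$, and it equals $f(\mathcal W)$ almost surely by Lemma 12. Thus (iv) implies (i).

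Assume (i). Let $X$ be the standard Borel space of graphs on $\mathbb N$ with pairwise distinct birth times. Let $E$ be the relation of isomorphism preserving birth times. This relation is Borel, because the birth times determine the only possible isomorphism. Enumerating the vertices of the two processes measurably gives laws $P_1,P_2$ on $X$.

Encode an element of $X$ by its adjacency relation and the predicates "$t_v<q$" for $q\in\mathbb Q$. We claim that for every formula, and every assignment of its free variables to roots, the truth value is a tame functional.

This is clear for atomic formulas. Lemma 14(i) handles negations and countable disjunctions. An existential quantifier ranges over the finitely many roots and over the non-root vertices. The roots give a finite disjunction, and Proposition 16 handles the non-root vertices. This proves the claim.

By the Lopez-Escobar theorem, the indicator of every invariant Borel set $C\subseteq X$ is a tame $0$-functional. Its mean is therefore a definable function on the two $0$-samples, and (i) gives $P_1(C)=P_2(C)$. Lemma 17 now yields (ii). ∎

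## Appendix D. Identifiability

For integrable graphons, a coupling satisfying (1) is found as a weak limit of nearly optimal couplings (Janson, 2016; Borgs, Chayes, Cohn, and Holden, 2018, Proposition 51). We use a similar limit, applied to empirical measures on sets selected by anchors.

**Proof of Theorem 7(i).** We may assume that $S_1$ and $S_2$ are Borel subsets of $[0,1]$. Couple the two processes so that they form a single graph $G$ with birth times. By disintegration we may attach both sets of features, so that each vertex $v$ has features $x_v^1$ and $x_v^2$.

Fix a countable family of anchors that sees almost all of the visible part of each kernel. For $f$ in this family and a tuple $\bar u$ of reference vertices, call
$$\{v\notin\bar u:f^G(\bar u,v)=1\}$$
a *cell*. By Lemma 12, a cell can be computed from either set of features.

Enumerate the pairs $(f,\bar u)$, and let $V_n$ be the union of the first $n$ cells. Let $q_n^i(y)$ be the probability that a new vertex with feature $y\in S_i$, joined at random to the reference vertices using $W_i$, satisfies one of these $n$ anchors. By the definition of an anchor, the measure $\nu_n^i=q_n^i\mu_i$ is finite.

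We first show that almost surely
$$q_n^i\uparrow\mathbf 1_{S_i^{\rm vis}}\qquad\mu_i\text{-a.e.}\tag{10}$$
If no anchor in the family sees $y$, then almost surely all $q_n^i(y)$ vanish, by (3).

Suppose instead that an anchor with $k$ reference vertices sees $y$. If $k=0$, then $q_n^i(y)=1$ for large $n$. If $k\ge1$, there are $\delta>0$ and a set of $k$-samples of positive measure for which $y$ satisfies the anchor with probability at least $\delta$. The vertices born in each unit time interval contain such a sample with the same positive probability, independently over intervals. So $G$ contains infinitely many disjoint such samples. The edges from the new vertex to these samples are independent, and hence $q_n^i(y)\to1$.

Fubini's theorem now gives (10). Together with (3), the same argument shows that almost surely a vertex lies in some cell if and only if its feature $x_v^i$ is visible. Cells do not depend on $i$, so one kernel is fully visible if and only if the other is.

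Next put $V_n(t)=\{v\in V_n:t_v\le t\}$ and
$$\pi_{n,t}=\frac1t\sum_{v\in V_n(t)}\delta_{(x_v^1,x_v^2)}.$$
Almost surely, the following two statements hold for all $n$ and $i$. First, the $i$th marginal of $\pi_{n,t}$ converges weakly to $\nu_n^i$ as $t\to\infty$. Second, for every polynomial $U$ in two variables with rational coefficients,
$$\limsup_{t\to\infty}\frac1{t^2}\max_{|\alpha_u|,|\beta_v|\le1}\bigg|\sum_{u,v\in V_n(t)}\alpha_u\beta_v\big(\mathbf 1_{u\sim v}-U(x_u^i,x_v^i)\big)\bigg|\le\|W_i-U\|_{L^1(\nu_n^i\times\nu_n^i)}.\tag{11}$$

By (3), it suffices to check these statements under $\mathbb P_a$, for a fixed finite list of anchors whose reference vertices are the roots. The non-root vertices of $V_n$ then form a Poisson process with intensity $dt\times\nu_n^i$, with conditionally independent edges. The first statement is the strong law of large numbers.

For the second, consider the first $M$ arrivals. Hoeffding's inequality, a union bound over the $4^M$ choices of signs, and the Borel–Cantelli lemma show that replacing $\mathbf 1_{u\sim v}$ by $W_i(x_u^i,x_v^i)$ changes the maximum by $o(M^2)$. The strong law for $U$-statistics, applied to $|W_i-U|$, then gives (11).

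Fix a realization with all these properties. For each $n$, the measures $\pi_{n,t}$ with $t\ge1$ have bounded mass on the compact space $[0,1]^2$. A diagonal argument gives a sequence of times tending to infinity along which $\pi_{n,t}\to\pi_n$ weakly for every $n$. The measures $\pi_n$ increase with $n$ and have marginals $\nu_n^1$ and $\nu_n^2$.

Let $\alpha,\beta\colon[0,1]^2\to[-1,1]$ be continuous. Apply (11) for $i=1$ and $i=2$, with polynomials $U_1$ and $U_2$ and with weights given by $\alpha$ and $\beta$. The edge indicators are the same in both cases, so they cancel when we subtract. Passing to the limit and then replacing $U_i$ by $W_i$, we obtain
$$\bigg|\iint\alpha(x)\beta(y)\big(W_1(x_1,y_1)-W_2(x_2,y_2)\big)\,d\pi_n(x)\,d\pi_n(y)\bigg|\le2\sum_{i=1}^2\|W_i-U_i\|_{L^1(\nu_n^i\times\nu_n^i)}.$$
The right side can be made arbitrarily small. Since $\alpha$ and $\beta$ are arbitrary, (1) holds for every $\pi_n$, and hence for their increasing limit $\pi$. By (10), the marginals of $\pi$ are the restrictions of $\mu_1$ and $\mu_2$ to the visible parts. ∎

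**Proof of Theorem 7(ii).** Let $\phi\colon S^\sharp\to S$ be the projection. It maps the measure of $\mathcal W^\sharp$ to $w\mu$, where $w=1$ on $S^{\rm vis}$ and $w=\infty$ elsewhere. In particular, null sets pull back to null sets.

We show by induction that each nested density for $\mathcal W^\sharp$ is a.e. the pullback of the same nested density for $\mathcal W$. Only integration requires an argument. We need, for a.e. $a$,
$$\int f(az)\,w(y)\,m_a(dz)=\int f(az)\,m_a(dz),\qquad z=(y,\sigma).$$
If the right side is infinite, so is the left. For a.e. $a$ for which it is finite, $f(az)=0$ for a.e. $z$ with $y\notin S^{\rm vis}$. This is because the anchors built from $f$ with $\varepsilon=1,1/2,\dots$ see only visible points, up to a null set. The two sides therefore agree, and Theorem 4 applies. ∎

**Proof of Theorem 7(iii).** By (i) and (ii), it suffices to show that a twin-free kernel that is not fully visible is not equivalent to $\mathcal W^\sharp$. Suppose that $\pi$ is a coupling of the two satisfying (1), and let $\pi'$ be a probability measure equivalent to $\pi$. Define Borel maps $r_1,r_2\colon S\to L^1(\pi')$ by
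$$r_1(x)(x',y')=W(x,x'),\qquad r_2(x)(x',y')=W(x,\phi(y')).$$
By (1), $r_1(x)=r_2(\phi(y))$ for $\pi$-a.e. $(x,y)$. Hence the image of $\mu$ under $r_1$ equals the image of $w\mu$ under $r_2$.

The map $r_1$ is injective on a Borel set of full measure. Injective Borel images of Borel sets are Borel, so the first image is $\sigma$-finite. The second is not. Indeed, a set of finite $w\mu$-measure meets $S\setminus S^{\rm vis}$ in a $\mu$-null set, so countably many such sets cannot cover $S$. This is a contradiction. ∎

**Proof of Corollary 8.** The sets $T_k=\{x:\int W(x,y)^k\,d\mu(y)<\infty\}$ increase to a set of full measure. Let $f=\prod_{i\le k}e_{i,k+1}$. By Hölder's inequality, $\int f<\infty$ whenever $x_1,\dots,x_k\in T_k$.

If $D_W(y)>0$, then $\{x\in T_k:W(x,y)>0\}$ has positive measure for some $k$. The anchor built from the corresponding $f$ with $\varepsilon=1/2$ then sees $y$. Thus $\mathcal W$ is fully visible, and Theorem 7(i) applies. ∎

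**Proof of Theorem 9.** Suppose that (2) holds on a set of positive measure. Let $f$ indicate that the new vertex is adjacent to exactly the first $j$ of the $k$ reference vertices. Then $\int f$ is the integral in (2). Since $0<W<1$ a.e., the anchor built from $f$ with $\varepsilon=1/2$ sees almost every point. By Theorem 7(i), $\mathcal W$ is identifiable.

Otherwise $m_a(S\times\{\sigma\})=\infty$ for every $k$, every $\sigma\in\{0,1\}^k$, and a.e. $a$. By induction, each nested density is then a.e. a function of the graph of the sample alone, and it is the same function for all kernels with this property. In the integration step, $(\int f)(a)$ is infinite if $f$ is positive for some adjacency pattern $\sigma$, and is zero otherwise.

The constants $1/2$ and $1/3$ on $\mathbb R_+$ have the same property. By Theorem 4, both generate the same process as $\mathcal W$. A kernel equivalent to a constant equals that constant a.e., so $\mathcal W$ cannot be equivalent to both. Hence it is not identifiable. ∎

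**Proof of Proposition 11.** In the full graph, the Poisson vertices are exactly those of infinite degree. Counting the leaves of $v$ that appear by time $t$ and dividing by $t$ recovers $s(x_v)$ in the limit. Counting the isolated edges of the full graph that appear by time $t$ and dividing by $t^2$ recovers $I$. Lemma 12 therefore holds with sums over Poisson vertices. In its proof, $R_T$ gains a factor $e^{-Ts(x)}$ in the integrand, so $D_W$ is replaced by $D_W+s$.

Appendix B applies without change to the graph on the Poisson vertices. In Appendix C we add the predicates "$s(x_v)<q$" for $q\in\mathbb Q$, which are tame. The resulting coupling preserves the numbers $s(x_v)$, so we can attach the same leaves and isolated edges to both graphs. This proves Theorem 4 for graphexes.

In the proof of Theorem 7(i), put $b_i=e^{-s_i}$, so that $b_1(x_v^1)=b_2(x_v^2)$ for all $v$. For each polynomial $U$ in one variable with rational coefficients, the strong law gives
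$$\frac1t\sum_{v\in V_n(t)}|b_i-U|(x_v^i)\longrightarrow\|b_i-U\|_{L^1(\nu_n^i)}.$$
The approximation used for $W_1-W_2$ now yields $\int\alpha\,(b_1-b_2)\,d\pi_n=0$ for every continuous $\alpha$. Hence $s_1=s_2$ holds $\pi$-a.e.

Finally, if $D_W<\infty$ a.e., the proof of Corollary 8 shows that $\{D_W>0\}$ is visible. If $\min(s,1)$ is integrable, the anchors built from it see $\{s>0\}$. A graphex with both properties is therefore fully visible, and hence identifiable. ∎
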